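# Two-sided information bounds for non-random missingness of race/ethnicity in dependent case data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Race/ethnicity is often missing not at random in disease surveillance. Trangucci, Chen and Zelner (2022) learn the missingness probabilities from conditionally independent Poisson counts with census denominators. We ask what can be learned without a disease model, from one outbreak of dependent cases, assuming that records go missing independently given the true categories. We bound the Kullback–Leibler information against a false mechanism, from both sides, by how well each case's category can be predicted from the other records. The lower bound uses slightly thinned records and holds for every joint law. The upper bound uses slightly enriched records and applies to nearby mechanisms. It needs either overlap for a reference group and a one-sided alternative, or an independent background of reference-group cases. The constants do not depend on the number of cases or groups. A companion theorem treats several covariates and misclassification under rank and background conditions. For a two-group model of a growing epidemic with $N$ cases, the shortest confidence intervals valid under every disease process have length of order $(\log N)^{-1/2}$, $(\log N)^{-1}$ or a negative power of $N$. The three rates correspond to mixing below, at and above the Kesten–Stigum threshold.

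## 1. Introduction

To compare disease burden between racial and ethnic groups, a health department must allocate the cases whose race was never recorded. If recording depends on race, the observed proportions are the wrong guide. Trangucci, Chen and Zelner (2022), hereafter TCZ, showed that the data can nevertheless determine the allocation. In their Poisson model, variation in census composition across strata identifies group-specific recording probabilities, globally without covariates and locally with them.

TCZ also describe the weak points of this approach. It relies on a census that may be outdated. It treats cases of a contagious disease as conditionally independent. And for a small group, the posterior can remain sensitive to the prior as the population grows. Behind all three lies one question: which feature of an outbreak carries information about non-random missingness, and how much does it carry?

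We show that the relevant feature is the predictability of a case's group from the other records. It does not matter whether that predictability comes from a census, households, neighborhoods or transmission.

Our main result, Theorem 2.1, bounds the information against a false mechanism above and below by sums of squared leave-one-out forecasts. The lower bound holds for every disease process. The harder part is the upper bound, which says that no other feature of the joint distribution supplies more information. It holds for nearby mechanisms under either of two positivity conditions, one of which also restricts the sign of the alternative. Neither bound assumes replication, stationarity or decay of correlations. Both assume that cases are recorded independently given their groups, with probabilities bounded away from zero and one.

### 1.1. Alternative approaches

The argument of TCZ is related to ecological regression (Goodman, 1953). It is also related to shadow variables, which predict a missing value without affecting its recording (Baker and Laird, 1988; D'Haultfœuille, 2010). Miao et al. (2015) develop efficiency theory for independent observations with a shadow variable, and Bücker (2026) studies shadow variables whose relevance vanishes.

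The closest work is Li, Miao, Shpitser and Tchetgen Tchetgen (2023), who let incompletely observed coordinates serve as shadow variables for one another. Our lower bound uses their idea. Their theory concerns independent copies of a vector of fixed dimension. In our setting the whole outbreak is one such vector, observed once, and the bounds must be uniform in its dimension. We know of no earlier upper bound of the form proved here for such data.

In information theory, Gemelos, Sigurjónsson and Weissman (2006) study the channels compatible with a known output law. Gorle and Weissman (2026) relate divergence to prediction for Poissonized channels. Leave-one-out forecasts under erasure are central to coding theory (Ashikhmin, Kramer and ten Brink, 2004).

Our proofs borrow three further devices. The first is betting against a composite hypothesis (Grünwald, de Heide and Koolen, 2024). The second is differentiating relative entropy along a Markov evolution (Yau, 1991), used here in analogy with transport–entropy arguments for diffusions (Otto and Villani, 2000). The third is averaging over the amount of revealed data (Montanari, 2008).

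### 1.2. Paper roadmap

Section 2 states the bounds, extends them to general recording mechanisms and constructs a confidence set. Section 3 applies them to three disease processes, and Section 4 discusses their limits. Longer proofs are in the appendices.

## 2. Methods

Suppose $N$ cases are reported. Case $n$ has a label $C_n\in\{1,\dots,J\}$, where $J$ is a reference group, usually the largest. We condition on everything fully observed, including dates, addresses, ages and any census tables. The labels then have some joint law $P$.

Given the labels, $C_n$ is recorded with probability $p_n(C_n)$, independently across cases. The record $O_n$ equals $C_n$ if it is recorded and $*$ otherwise. The subscript on $p_n$ allows dependence on age, area, date or caseload. Write $Q_{P,p}$ for the law of the records.

Fix $\rho\in(0,1/3)$. Candidate mechanisms take values in $[\rho,1]$, and the mechanism $p$ at which we evaluate information takes values in $[2\rho,1-\rho]$. For a candidate $p'$, let

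$$
d_n(j)=\frac{p_n(j)}{p_n'(j)}-1,\qquad \|d\|=\max_{n,j}|d_n(j)|.
$$

Thus $d$ is the relative bias in the group counts when recorded cases are weighted by $1/p'$. The *information against $p'$* is

$$
\mathcal K(p')=\min_{P'}\ \mathrm{KL}(Q_{P,p}\,\|\,Q_{P',p'}),
$$

where $P'$ ranges over all joint laws of the labels.

Call a confidence set *honest* if its coverage is at least $1-\alpha$ for every label law and every mechanism under consideration. By Pinsker's inequality, an honest set $\mathcal C$ satisfies

$$
Q_{P,p}(p\in\mathcal C\text{ and }p'\in\mathcal C)\ \ge\ 1-2\alpha-\sqrt{\mathcal K(p')/2}. \tag{1}
$$

### 2.1. Information when missingness depends on race/ethnicity

Fix $\epsilon\in(0,1)$ and draw independent $\mathrm{Bernoulli}(\epsilon)$ marks $B_1,\dots,B_N$, independent of everything else. Put $W=C$, except under condition (A.b) below. Consider two forecasters of $C_n$, both of whom see the marks of the other cases.

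- The first, with information $\mathcal F_n^-$, sees $O_\ell$ for every unmarked $\ell\ne n$.
- The second, with information $\mathcal F_n^+$, sees $O_\ell$ for every $\ell\ne n$, and also $W_\ell$ for every marked $\ell\ne n$.

One loses an $\epsilon$-fraction of the records, and the other has an $\epsilon$-fraction audited. Let $\pi_n^\pm$ be the conditional probability vector of $C_n$ given $\mathcal F_n^\pm$, and define

$$
\mathcal S^\pm(d)=\sum_{n=1}^N \mathbb E\big[(d_n^T\pi_n^\pm)^2\big].
$$

When $d_n$ does not depend on $n$, this equals $d^T\mathbf S^\pm d$, where $\mathbf S^\pm=\sum_n\mathbb E[\pi_n^\pm(\pi_n^\pm)^T]$.

**Theorem 2.1.** *(i) For every $P$ and $p'$,*

$$
\mathcal K(p')\ \ge\ \frac{\epsilon\rho^2}{4}\,\mathcal S^-(d).
$$

*(ii) Let $\eta\in(0,1)$ and $\|d\|\le\epsilon\rho^2\eta/4$. Suppose one of the following holds.*

- *(A.a) For all $n$, $P(C_n=J\mid C_{-n})\ge\eta$ almost surely, and $d_n(j)\le0$ for $j<J$.*
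- *(A.b) There are labels $W$, with an arbitrary joint law, such that $C_n=J$ with probability $\eta$ and $C_n=W_n$ otherwise. These choices are independent of each other and of $W$.*

*Then*

$$
\mathcal K(p')\ \le\ \frac{6}{\epsilon\rho^2\eta}\,\mathcal S^+(d).
$$

Condition (A.a) covers candidates that undercount the non-reference groups. Its sign restriction cannot be dropped, as Appendix C.2 shows. Condition (A.b) covers all directions. It holds whenever the labels are independent given some latent field and group $J$ always has conditional probability at least $\eta$. Neither condition bounds the share of a non-reference group from below.

*Proof of (i).* Regard $f_n=d_n^T\pi_n^-$ as a fixed function of the data generating $\mathcal F_n^-$, set to zero where undefined. Let

$$
e_n(p')=\sum_j\frac{\mathbb 1\{O_n=j\}}{p_n'(j)}-1,\qquad
\Phi=\prod_n\Big(1+\frac{\rho^2}{2}B_nf_ne_n(p')\Big).
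$$

Both $|f_n|$ and $|e_n(p')|$ are at most $1/\rho$.

Under any $(P',p')$, condition on the labels, the marks and the unmarked records. This fixes every $f_n$, while the $e_n(p')$ of marked cases remain independent with mean zero. Hence $\Phi$ has mean one. The marks have the same law under both hypotheses, so the variational inequality for relative entropy gives $\mathrm{KL}(Q_{P,p}\|Q_{P',p'})\ge\mathbb E\log\Phi$.

Under $(P,p)$ we have $\mathbb E[e_n(p')\mid C,B,\mathcal F_n^-]=d_n(C_n)$, so $\mathbb E[B_nf_ne_n(p')]=\epsilon\,\mathbb Ef_n^2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$
\mathbb E\log\Phi\ge\epsilon\Big(\frac{\rho^2}{2}-\frac{\rho^2}{4}\Big)\sum_n\mathbb Ef_n^2.\qquad\square
$$

Part (ii) is proved in Appendices A and B. We construct a rival disease process by reassigning a small fraction of cases to or from group $J$. The two models then differ only in how often a record reads $J$ rather than $*$. Comparing them given the labels would cost as much as $N\|d\|^2$, or more, even when $\mathcal K(p')=0$. We instead introduce the difference gradually while erasing records, and show that it costs only its conditional mean given the other records.

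#### 2.1.1. When the bounds agree

For independent labels, taking the $W_n$ independent gives $\mathcal S^+=\mathcal S^-$. The next result, proved in Appendix C.1, treats dependent labels.

**Proposition 2.2.** *Let $W=C$.*

*(i) If the law of each $C_n$ given $C_{-n}$ depends on a fixed set of at most $k$ other labels, then $\mathcal S^+\le\{(1-\epsilon)\rho\}^{-k}\mathcal S^-$.*

*(ii) Fix any $P$ and $d$, let $\epsilon\le\rho/2$, and replace $p$ by $p+\tau$. For all $\tau\in[-\rho/2,\rho/2]$ outside a set of measure $2\epsilon\log(N+1)$,*

$$
\mathcal S^+(d)\le e\{\mathcal S^-(d)+\|d\|^2\}.
$$

Under (A.a), Theorem 2.1 therefore determines the local information up to constants for Markov random fields of bounded degree, including those with long-range order. For a general law satisfying (A.a), take $\epsilon=(\log N)^{-2}$. At all but a vanishing fraction of recording levels, the bounds then agree up to logarithmic factors and the additive term $\|d\|^2$.

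#### 2.1.2. Intuition from two groups

Let $J=2$, and let the mechanisms be constant across cases. Define

$$
\bar\pi=\frac1N\sum_nP(C_n=1),\qquad s^\pm=\sum_n\mathbb E(\pi_{n1}^\pm-\bar\pi)^2.
$$

**Corollary 2.3.** *Suppose $P(C_n=2\mid C_{-n})\ge\eta$ for all $n$. There are constants $c,c'>0$, depending only on $\epsilon,\rho,\eta$, with the following properties.*

*(i) Every $p'$ satisfies $\mathcal K(p')\ge c\,d_1^2s^-$.*

*(ii) For each $0<\delta\le c$, some $p'$ has $d_1=-\delta$ and $\mathcal K(p')\le c'\delta^2s^+$.*

*(iii) Under $Q_{P,p}$, every honest interval for $p_1$ has length at least $c\min\{1,(s^+)^{-1/2}\}$ with probability at least $3/4-2\alpha$.*

*Proof.* With $x=d_1-d_2$,

$$
\mathcal S^\pm(d)=x^2s^\pm+N\{d_1-x(1-\bar\pi)\}^2.
$$

The minimum over $x$ is $d_1^2Ns^\pm/\{s^\pm+N(1-\bar\pi)^2\}$. This is at least $d_1^2s^\pm$, because $s^\pm\le N\bar\pi(1-\bar\pi)$. That proves (i).

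For (ii), take $d=(-\delta,\ \delta\bar\pi/(1-\bar\pi))$. Then (A.a) holds, $\|d\|\le\delta/\eta$ and $\mathcal S^+\le\delta^2s^+/\eta^2$. For (iii), choose $\delta$ so that $\mathcal K(p')\le1/8$ and apply (1). $\square$

The effective sample size for learning a group's recording probability is thus the total variance of its forecasts, which can be far smaller than its number of cases.

### 2.2. Information when several covariates are missing or misclassified

TCZ were unable to treat race and ethnicity as separately missing variables. To cover this case, let $C_n$ encode all the categorical covariates. Let the record take values in a finite set containing a symbol $*$ for "nothing recorded". A mechanism is now a stochastic matrix $\mathbf M$ from labels to records, applied independently to each case. It may include partial records and wrong answers.

Define $\mathcal K(\mathbf M')$ as before. Let $x_n^\pm$ be the conditional law of $O_n$ given $\mathcal F_n^\pm$, viewed as a row vector. Using Euclidean distance, put

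$$
\mathcal S^\pm(\mathbf M')=\sum_n\mathbb E\ \mathrm{dist}^2\big(x_n^\pm,\ \text{row space of }\mathbf M'\big).
$$

**Theorem 2.4.** *For every $P$, $\mathbf M$ and $\mathbf M'$, we have $\mathcal K(\mathbf M')\ge(\epsilon/4)\,\mathcal S^-(\mathbf M')$. Suppose in addition that:*

- *(G.a) $\mathbf M$ has rank $J$ and no zero column, and $M(j,*)\ge\rho$ for all $j$.*
- *(G.b) There are labels $W$, with an arbitrary joint law, such that independently across cases $C_n$ is a fresh uniform label with probability $\eta$ and equals $W_n$ otherwise.*

*Then $\mathcal K(\mathbf M')\le c'\mathcal S^+(\mathbf M')$ for all $\mathbf M'$ in a neighborhood of $\mathbf M$. The neighborhood and $c'$ depend only on $\mathbf M,\eta,\epsilon$.*

The proof is in Appendix B.

### 2.3. Inference

Return to missing labels, with $p$ constant across cases. We invert estimating equations, in the manner of Anderson and Rubin (1949).

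Order the cases independently of their labels and records. Let $h_n\in\mathbb R^J$ be any function of the earlier records. Fix a positive definite matrix $\mathbf V_0$, and put

$$
\mathbf V=\sum_nh_nh_n^T,\qquad \|y\|_*^2=y^T(\mathbf V+\mathbf V_0)^{-1}y,\qquad
r^2=\frac1{2\rho^2}\log\frac{\det(\mathbf I+\mathbf V_0^{-1}\mathbf V)^{1/2}}{\alpha},
$$

$$
\mathcal C=\Big\{p'\in[\rho,1]^J:\ \Big\|\sum_nh_ne_n(p')\Big\|_*\le r\Big\}.
$$

Let $\pi_n$ be the true forecast of $C_n$ from the earlier records, and let $L=\sum_n|h_n-\pi_n|^2$.

**Theorem 2.5.** *The set $\mathcal C$ is honest. Moreover, with probability at least $1-(J+1)\alpha$ the following implication holds: if $\mathbf V\succeq\mathbf V_0$ and $\lambda_{\min}(\mathbf V)\ge8(r\sqrt J+\sqrt L)^2$, then every $p'\in\mathcal C$ satisfies $d^T\mathbf Vd\le32r^2$.*

*Proof.* We use Theorem 1 of Abbasi-Yadkori, Pál and Szepesvári (2011). For predictable $h_n$ and conditionally $a$-sub-Gaussian martingale differences $\xi_n$, it states that, with probability at least $1-\alpha$,

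$$
\Big\|\sum_nh_n\xi_n\Big\|_*^2\le2a^2\log\{\det(\mathbf I+\mathbf V_0^{-1}\mathbf V)^{1/2}/\alpha\}.
$$

The variables $e_n(p)$ and $\xi_{nj}=\mathbb 1\{O_n=j\}/p_j-\pi_{nj}$ are martingale differences with conditional range at most $1/\rho$, so $a=1/(2\rho)$. Applying the bound to $e_n(p)$ gives coverage, for any true $p\in[\rho,1]^J$. Next,

$$
\sum_nh_ne_n(p')=\sum_nh_ne_n(p)+\mathbf Vd+\sum_nh_n(\pi_n-h_n)^Td+\sum_jd_j\sum_nh_n\xi_{nj}.
$$

The third term has norm at most $\sqrt L\,|d|$. When all $J+1$ martingale bounds hold, every $p'\in\mathcal C$ therefore satisfies

$$
\|\mathbf Vd\|_*\le2r+(r\sqrt J+\sqrt L)|d|.
$$

Under the stated conditions the left side is at least $(d^T\mathbf Vd/2)^{1/2}$, and the last term is at most $(d^T\mathbf Vd/8)^{1/2}$. $\square$

Poor forecasts can enlarge $\mathcal C$ but cannot invalidate it.

To compare with Theorem 2.1, order the cases by independent uniform times and take $h_n=\pi_n$. Mark the cases whose times exceed $1-\epsilon$. A marked case sees all unmarked records, so $\mathbb E\mathbf V\succeq\epsilon\mathbf S^-$. If $\mathbf V_0$ is a fixed multiple of $\mathbb E\mathbf V$, Markov's inequality gives $r=O_P(1)$.

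With $\mathbf V_0=\mathbb E\mathbf V/2$, the conclusion of Theorem 2.5 thus reads $d^T\mathbf S^-d=O_P(1)$. For independent clusters of size at most $m$, the matrix $\mathbf V$ is a sum of independent positive semidefinite matrices of trace at most $m$. By Chebyshev's inequality, the conditions of the theorem then hold with probability tending to one if $\lambda_{\min}(\mathbf S^-)/m\to\infty$.

## 3. Application to three disease processes

In this section $\epsilon$ is fixed and the recording probabilities depend only on the group.

### 3.1. Poisson counts with a known census

In the basic model of TCZ, group $j$ has population $E_{ij}$ in stratum $i$ and incidence $\lambda_j$. Given the stratum totals $N_i$, the labels are independent with probabilities $\pi_{ij}\propto\lambda_jE_{ij}$. If every $\pi_{iJ}\ge\eta$, then (A.b) holds and

$$
\mathbf S^+=\mathbf S^-=\sum_iN_i\pi_i\pi_i^T.
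$$

Nonsingularity of this matrix is their rank condition, restricted to strata with cases.

Their Fisher information, in the direction that changes $\lambda_j$ by $d_j\lambda_j$ and keeps the recorded rates fixed, is

$$
\sum_i\frac{\mathbb E[N_i]\,(d^T\pi_i)^2}{\sum_j(1-p_j)\pi_{ij}}.
$$

The denominators lie in $[\rho,1]$. So even when the Poisson model is correct, assuming it improves this local information by only a bounded factor.

### 3.2. Unknown populations and small groups

Let $J=2$, and divide the cases into independent clusters of size $m\ge2$. Cluster $i$ has an unobserved share $\Theta_i\in[0,1-\eta]$ with mean $\bar\pi$ and variance $\sigma^2$. Given $\Theta_i$, its labels are independent and equal $1$ with probability $\Theta_i$. Put $\tilde p=(1-\epsilon)p_1$.

**Corollary 3.1.** *Corollary 2.3 applies, and*

$$
N\sigma^2\,\frac{(m-1)\tilde p\sigma^2}{\bar\pi+(m-1)\tilde p\sigma^2}\ \le\ s^-\ \le\ s^+\ \le\ N\sigma^2.
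$$

*Proof.* The forecast $\pi_{n1}^+$ is a conditional mean of $\Theta_i$, which gives the upper bound. Let $X$ count the other cases in the cluster that $\mathcal F_n^-$ shows to be in group 1. Then

$$
\mathrm{Cov}(\pi_{n1}^-,X)=(m-1)\tilde p\sigma^2,\qquad
\mathrm{Var}\,X\le(m-1)\tilde p\bar\pi+(m-1)^2\tilde p^2\sigma^2.
$$

The Cauchy–Schwarz inequality gives the lower bound. $\square$

Knowing every $\Theta_i$ would give information of order at most $N\sigma^2$ on average. A perfect census therefore adds only a constant factor once $m\sigma^2\ge\bar\pi$.

For a dispersed minority, with $\sigma=O(\bar\pi)$, honest intervals cannot shrink unless its expected number of cases is much larger than $\sqrt N$. This is the scale at which TCZ found persistent prior sensitivity, and it now applies to every honest procedure. Strong clustering removes the barrier. With $m=2$ and $\sigma^2\asymp\bar\pi$, as for pairs from racially similar households, the information has order $N\bar\pi$.

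For a sense of magnitude, the recorded Asian/Pacific Islander share in their Wayne County data gives $N\bar\pi^2\approx4$ and $N\bar\pi\approx280$.

### 3.3. A growing epidemic

Fix $R>1$ and $\theta,\bar\pi\in(0,1)$. Generation $t=0,\dots,T$ has $N_t=\lceil R^t\rceil$ cases, and each case's generation is observed. The first case is in group 1 with probability $\bar\pi$.

Each later case independently picks an unobserved infector uniformly from the previous generation. With probability $\theta$ it shares the infector's group. Otherwise it is in group 1 with probability $\bar\pi$ and in group 2 with probability $1-\bar\pi$.

**Theorem 3.2.** *As $T\to\infty$,*

$$
s^-\asymp s^+\asymp s_T:=
\begin{cases}
\log N,&\theta^2R<1,\\
(\log N)^2,&\theta^2R=1,\\
N^{1+2\log\theta/\log R},&\theta^2R>1.
\end{cases}
$$

*Under this process, every honest interval for $p_1$ has length at least $c\,s_T^{-1/2}$ with probability at least $3/4-2\alpha$. Some honest interval has length $O_P(s_T^{-1/2})$.*

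The proof is in Appendix D. The interval uses a matrix $\mathbf V_0$ tuned to the process, but its coverage does not depend on that tuning.

The boundary $\theta^2R=1$ is that of Kesten and Stigum (1966), which also appears in network sampling (Rohe, 2019). Below it, each new generation adds a bounded amount of information about missingness, however many cases it contains.

## 4. Discussion

Under the conditions of Theorem 2.1, census tables, spatial smoothing and transmission models all help in the same way: they forecast a case's group. They can be compared by forecast accuracy, and Theorem 2.5 lets an analyst use them without trusting them.

### 4.1. Limitations

Independent recording is essential. If a household answers or refuses as a unit, its members are not valid shadow variables for each other. The bounds allow area-specific recording probabilities, but they compare two given mechanisms. They do not give the cost of estimating a growing number of such probabilities.

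The two bounds use slightly different information, and we have not shown that they agree up to constants for every law.

Finally, $\mathcal K$ is an average and does not by itself guarantee a short interval. If all labels are independent given one random share, then $s^-$ has order $N$, yet Corollary 2.3 applied conditionally on that share rules out short intervals. This is why Theorem 2.5 uses the realized matrix $\mathbf V$ and Theorem 3.2 proves attainment separately.

### 4.2. Conclusion

Dependence between cases, which threatens the Poisson analysis, can supply the information for which that analysis needs a census. When labels are hard to predict, however, large case counts may say almost nothing about missingness.

#### 4.2.1. Extensions and future work

We do not know whether overlap for every group suffices for the upper bound in all directions. Sharp constants are also open.

## Appendix A. A comparison lemma

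**Lemma A.1.** *Let $W=(W_1,\dots,W_N)$ have any law on a finite set. Let $G_n,G_n'$ be stochastic matrices from the values of $W_n$ to a finite alphabet containing $*$. Suppose they agree outside the columns $\mathcal D\cup\{*\}$, where $*\notin\mathcal D$, and put $\Delta_n=G_n-G_n'$. Let $\mu$ and $\nu$ be the output laws when $(G_n)$ and $(G'_n)$ are applied independently to the coordinates of $W$. Define $\mathcal F_n^+$ as in Section 2.1, using the outputs of $(G_n)$.*

*Let $\rho\le1/2$ and $\beta\in(0,1]$. Suppose that, for all $n$, $w$ and $k\in\mathcal D$:*

- *(L.a) $G_n(w,*)\ge\rho$.*
- *(L.b) $\mathbb E[G_n(W_n,k)\mid W_{-n}]\ge\beta$.*
- *(L.c) $G_n'(w,k)\ge(1-\epsilon)G_n(w,k)$, and $\sum_{l\in\mathcal D}|\Delta_n(w,l)|\le\epsilon\rho\beta/4$.*

*Then*

$$
\mathrm{KL}(\mu\|\nu)\le\frac6{\epsilon\rho\beta}\sum_n\sum_{k\in\mathcal D}
\mathbb E\Big[\mathbb E\{\Delta_n(W_n,k)\mid\mathcal F_n^+\}^2\Big].
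$$

*Proof.* **Step 1: interpolation.** Let $\gamma=\epsilon\rho/2\le1/4$. For $t\in[0,1]$ and $k\in\mathcal D$, set

$$
H_{nt}(w,k)=e^{\gamma(1-t)}\{G_n'(w,k)+t\Delta_n(w,k)\},\qquad
H'_{nt}(w,k)=e^{\gamma(1-t)}G_n'(w,k).
$$

Keep the columns outside $\mathcal D\cup\{*\}$ unchanged, and give the remaining mass to $*$.

Relative to $G_n$, either matrix removes from $*$ at most $e^\gamma-1+\epsilon\rho/4\le0.85\,\epsilon\rho$. Both are therefore stochastic, with positive $*$ columns. Together with (L.c), this also gives

$$
H_{nt}\ge(1-\epsilon)G_n\quad\text{entrywise}. \tag{2}
$$

Let $\mu_t,\nu_t$ be the corresponding output laws, and let $O^t$ be the output of $(H_{nt})$. Then $\mu_0=\nu_0$, $\mu_1=\mu$ and $\nu_1=\nu$.

**Step 2: supports.** Write $o$ for a configuration of the outputs other than $n$. By (L.b) and (L.c), whenever the conditional probabilities are defined,

$$
\mu_t(k\mid o),\ \nu_t(k\mid o)\ \ge\ e^{\gamma(1-t)}\beta/2,\qquad k\in\mathcal D. \tag{3}
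$$

The conditional probability of $*$ is positive as well. Exchanging symbols of $\mathcal D\cup\{*\}$ therefore preserves membership in either support.

A full configuration $z$ with no symbol of $\mathcal D$ belongs to either support exactly when $\mathbb E\prod_{n:z_n\ne*}G_n(W_n,z_n)>0$. Hence all the $\mu_t$ and $\nu_t$ share one support, and $\mathrm{KL}(\mu_t\|\nu_t)$ is smooth in $t$.

**Step 3: differentiation.** For $\mu_t(o)>0$, let

$$
g_{nk}(o)=\mathbb E[\Delta_n(W_n,k)\mid O^t_{-n}=o].
$$

We have $\partial_tH_{nt}(w,k)=-\gamma H_{nt}(w,k)+e^{\gamma(1-t)}\Delta_n(w,k)$. By the product rule, $\partial_t\mu_t$ is a sum of flows from $(k,o)$ to $(*,o)$, of sizes

$$
F_{nk}(o)=A_{nk}(o)-e^{\gamma(1-t)}\mu_t(o)g_{nk}(o),\qquad A_{nk}(o)=\gamma\mu_t(k,o).
$$

These flows are nonnegative, by (3) and $|g_{nk}|\le\gamma\beta/2$. The corresponding flows for $\nu_t$ are $\gamma\nu_t(k,o)$.

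Put $\phi=\mu_t/\nu_t$ and $y_{nk}(o)=\phi(*,o)/\phi(k,o)$. Then

$$
\frac d{dt}\mathrm{KL}(\mu_t\|\nu_t)=\sum\dot\mu_t\log\phi-\sum\phi\,\dot\nu_t
=\sum_{n,k,o}\{F_{nk}\log y_{nk}-A_{nk}(y_{nk}-1)\}.
$$

For $F\ge0$ and $A,y>0$, maximizing over $y$ gives

$$
F\log y-A(y-1)\le F\log(F/A)-F+A\le(F-A)^2/A.
$$

Using (3) once more,

$$
\frac d{dt}\mathrm{KL}(\mu_t\|\nu_t)\le\frac{2e^\gamma}{\gamma\beta}\sum_{n,k}\mathbb E\,g_{nk}(O_{-n}^t)^2. \tag{4}
$$

**Step 4: comparison with the audited records.** By (2), $H_{\ell t}=(1-\epsilon)G_\ell+\epsilon K_{\ell t}$ for a stochastic matrix $K_{\ell t}$. We can therefore construct $O^t_\ell$ by keeping $O_\ell$ when $B_\ell=0$ and drawing from $K_{\ell t}(W_\ell,\cdot)$ when $B_\ell=1$.

Thus $O_{-n}^t$ is a function of the data in $\mathcal F_n^+$ and independent randomness. Jensen's inequality gives

$$
\mathbb E\,g_{nk}(O_{-n}^t)^2\le\mathbb E\big[\mathbb E\{\Delta_n(W_n,k)\mid\mathcal F_n^+\}^2\big].
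$$

Integrate (4) over $[0,1]$ and use $4e^{1/4}<6$. $\square$

## Appendix B. Proofs of the information bounds

### B.1. Proof of Theorem 2.1(ii)

Let $a=0$ under (A.a) and $a=\eta$ under (A.b). In both cases $C$ arises from $W$ by moving each label to $J$ independently with probability $a$.

Define $C'$ by instead moving a label $w<J$ to $J$ with probability

$$
a_n'(w)=a-(1-a)d_n(w).
$$

This lies in $[0,1]$, by the sign condition under (A.a) and by $\|d\|\le\eta$ under (A.b). Let $P'$ be the law of $C'$. Let $G_n$ and $G_n'$ be the laws of the record given $W_n$ under $(P,p)$ and $(P',p')$.

For $w<J$,

$$
G_n'(w,w)=(1-a)\{1+d_n(w)\}p_n'(w)=G_n(w,w).
$$

The matrices therefore differ only in the columns $J$ and $*$. For every $w$, including $w=J$, direct substitution gives

$$
\Delta_n(w,J)=p_n'(J)\{(1-a)d_n(w)+a\,d_n(J)\}=p_n'(J)\,\mathbb E[d_n(C_n)\mid W_n=w].
$$

Apply Lemma A.1 with $\mathcal D=\{J\}$ and $\beta=\rho\eta$. Conditions (L.a) and (L.b) follow from the bounds on $p$ and from $P(C_n=J\mid W_{-n})\ge\eta$. For (L.c), note that $|\Delta_n(w,J)|\le\|d\|$ and that every nonzero $G_n(w,J)$ is at least $\rho\eta$. Finally,

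$$
\mathbb E[\Delta_n(W_n,J)\mid\mathcal F_n^+]=p_n'(J)\,d_n^T\pi_n^+,
$$

which gives the stated bound. $\square$

### B.2. Proof of Theorem 2.4

Let $\boldsymbol\Pi$ be the orthogonal projection onto the row space of $\mathbf M'$.

**Lower bound.** Regard $y_n=x_n^-(\mathbf I-\boldsymbol\Pi)$ as a function on the set of records. It has mean zero under every row of $\mathbf M'$. As in Theorem 2.1(i), the product $\prod_n\{1+B_ny_n(O_n)/2\}$ has mean one under every $(P',\mathbf M')$.

Under the truth, $\mathbb E[y_n(O_n)\mid\mathcal F_n^-]=|y_n|^2$ and $|y_n(O_n)|\le|y_n|\le1$. The expected logarithm of the product is therefore at least $(\epsilon/4)\sum_n\mathbb E|y_n|^2$.

**Upper bound.** Let $\mathbf A=(1-\eta)\mathbf I+(\eta/J)\mathbf 1\mathbf 1^T$ and $\mathbf G=\mathbf A\mathbf M$. Both have strictly positive entries. Let $v$ be the first row of $\mathbf M'$, and put

$$
\mathbf R=(\mathbf I-\boldsymbol\Pi)(\mathbf I-\mathbf 1v),\qquad \mathbf G'=\mathbf G-\mathbf G\mathbf R.
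$$

The rows of $\mathbf G'$ sum to one and lie in the row space of $\mathbf M'$. Near $\mathbf M$ the matrix $\mathbf M'$ has full row rank, so $\mathbf G'=\mathbf A'\mathbf M'$ with

$$
\mathbf A'=\mathbf G'\mathbf M'^T(\mathbf M'\mathbf M'^T)^{-1},\qquad \mathbf A'\mathbf 1=\mathbf 1.
$$

Since $\mathbf G\mathbf R=\mathbf A(\mathbf M-\mathbf M')\mathbf R$, we have $\mathbf G'\to\mathbf G$ and $\mathbf A'\to\mathbf A$ as $\mathbf M'\to\mathbf M$. Thus, in a neighborhood of $\mathbf M$, the matrix $\mathbf A'$ is stochastic. Applying it to each $W_n$ defines a label law $P'$.

In a possibly smaller neighborhood, Lemma A.1 applies with $\mathcal D$ the set of all symbols other than $*$, and with $\beta$ the smallest entry of $\mathbf G$. Here $\mathbb E[\Delta_n(W_n,\cdot)\mid\mathcal F_n^+]=x_n^+\mathbf R$. If there are $K$ record symbols, then $|x\mathbf R|\le(1+\sqrt K)\,|x(\mathbf I-\boldsymbol\Pi)|$ for every $x$. This completes the proof. $\square$

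## Appendix C. Sharpness

### C.1. Proof of Proposition 2.2

(i) Put $f_n^*=\mathbb E[d_n(C_n)\mid C_{-n}]$. By Jensen's inequality, $\mathcal S^+\le\sum_n\mathbb E(f_n^*)^2$. Given the labels, the relevant $k$ cases are all recorded and unmarked with probability at least $\{(1-\epsilon)\rho\}^k$. On that event $d_n^T\pi_n^-=f_n^*$.

(ii) Assume $d\ne0$. For $|\tau|\le\rho$, define $\mathcal S(\tau)$ like $\mathcal S^\pm$, but forecasting from the ordinary records under $p+\tau$. This function is nondecreasing, since records at a lower level can be simulated by further erasure.

At level $\tau$, the first forecaster sees a label with probability at least $p+\tau-\epsilon$, and the second with probability at most $p+\tau+\epsilon$. The same simulation argument gives

$$
\mathcal S(\tau-\epsilon)\le\mathcal S^-\le\mathcal S^+\le\mathcal S(\tau+\epsilon).
$$

The function $\psi(\tau)=\log\{1+\mathcal S(\tau)/\|d\|^2\}$ is nondecreasing with values in $[0,\log(N+1)]$. Hence

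$$
\int_{-\rho/2}^{\rho/2}\{\psi(\tau+\epsilon)-\psi(\tau-\epsilon)\}\,d\tau\le2\epsilon\log(N+1).
$$

The integrand exceeds one only on a set of at most this measure. $\square$

### C.2. The sign restriction in (A.a) is needed

Take $J=2$, $p=(3/4,3/4)$ and $d=(\delta,0)$ with $0<\delta\le1/2$. Split the cases into independent blocks of size $k\ge3/\delta$. Within a block, give equal probability to the $k+1$ configurations with at most one case in group 1. Overlap holds with $\eta=1/2$.

Let $U$ count the other labels in the block hidden from $\mathcal F_n^+$. Then $\pi_{n1}^+\le1/(U+2)$, and $U\sim\mathrm{Binomial}(k-1,q)$ with $q=(1-\epsilon)/4$. Since $\mathbb E[\{(U+1)(U+2)\}^{-1}]\le(kq)^{-2}$,

$$
\mathcal S^+\le N\delta^2/(kq)^2.
$$

Let $X$ count the recorded group-1 cases in a block. With $\lambda=\delta/4$, put

$$
f=(1-\lambda+\lambda X/p_1')\,\mathbb 1\{X\le1\}.
$$

Under $p'$, a block with $y$ true group-1 cases has $\mathbb Ef\le1-\lambda+\lambda y(1-p_1')^{y-1}\le1$, because $p_1'\ge1/2$. The product of $f$ over blocks thus has mean at most one for every $P'$.

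Under the truth, $X/p_1'-1$ lies in $[-1,1]$ and has mean at least $\delta/2$, so $\mathbb E\log f\ge\delta^2/16$. Therefore $\mathcal K(p')\ge N\delta^2/(16k)$, and $\mathcal K/\mathcal S^+$ is unbounded as $k\to\infty$.

## Appendix D. Proof of Theorem 3.2

Constants in this appendix do not depend on $T$. Let $D_t$ be the share of group 1 in generation $t$ minus $\bar\pi$, with $D_{-1}=0$. Given the past, the labels of generation $t+1$ are independent and equal $1$ with probability

$$
q_t=\bar\pi+\theta D_t\in[b,1-b],\qquad b=(1-\theta)\min(\bar\pi,1-\bar\pi).
$$

Thus $\xi_t=D_t-\theta D_{t-1}$ is a martingale difference. Its conditional variance has order $1/N_t$, and its conditional fourth moment is $O(N_t^{-2})$. Consequently

$$
v_t:=N_t\mathbb ED_t^2\asymp\sum_{k=0}^t(\theta^2R)^k,\qquad s:=\sum_{t<T}v_t\asymp s_T.
$$

### D.1. Predictability

For case $n$ in generation $t+1$, let $X$ count the cases of generation $t$ that $\mathcal F_n^-$ shows to be in group 1. Then

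$$
\mathrm{Cov}(\pi_{n1}^-,X)=(1-\epsilon)p_1\theta v_t,\qquad \mathrm{Var}\,X\le N_t(1+v_t).
$$

Hence $\mathrm{Var}\,\pi_{n1}^-\gtrsim v_t/N_t$, and $s^-\gtrsim s$.

Now take case $n$ in generation $t$. Given all other labels, its log-odds of being in group 1 are $\mathrm{logit}\,q_{t-1}+\Lambda_n$. Here $\Lambda_n$ is the log-likelihood ratio from generation $t+1$, and is zero if $t=T$. Changing $C_n$ changes $q_t$ by $\theta/N_t$. If $Y$ counts group 1 in generation $t+1$, the mean value theorem gives

$$
|\Lambda_n|\le\frac{|Y-N_{t+1}q_t|+N_{t+1}/N_t}{b(1-b)N_t}.
$$

So $\Lambda_n$ is uniformly bounded, which proves overlap, and $\mathbb E\Lambda_n^2\lesssim1/N_t$. By Jensen's inequality,

$$
s^+\lesssim\sum_{t\le T}(N_t\mathbb ED_{t-1}^2+1)\lesssim s.
$$

Corollary 2.3 now gives the lower bound on interval length.

### D.2. Attainment

Let $z_t$ be the fraction of generation $t$ recorded as group 1, and put $\zeta_t=z_t/p_1-\bar\pi$. Use the honest set of Theorem 2.5 with the cases in generation order. Take $h_n=(z_t,1-z_t)$ in generation $t+1$, $h_n=0$ for the first case, and $\mathbf V_0=\mathbb E\mathbf V$. Then $r=O_P(1)$.

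Unless indicated otherwise, sums run over $0\le t<T$, and bars denote averages with weights $N_{t+1}$. Let $U_t(p')$ be the sum of $e_n(p')$ over generation $t+1$. With $x=d_1-d_2$ and $y=d_2+x\bar\pi$,

$$
U_t(p')=(1+d_2)U_t(p)+N_{t+1}(y+x\zeta_{t+1}). \tag{5}
$$

Both $1$ and $\zeta_t$ are fixed linear functions of $h_n$, and $\sum N_{t+1}\mathbb E\zeta_t^2\lesssim s$. Therefore, uniformly over $p'\in\mathcal C$,

$$
\sum U_t(p')=O_P(\sqrt N),\qquad \sum\zeta_tU_t(p')=O_P(\sqrt s). \tag{6}
$$

The same bounds hold at $p$, by a martingale variance calculation. Also $\bar\zeta=O_P(\sqrt{s/N})$. Multiplying (5) by $\zeta_t-\bar\zeta$ and summing gives

$$
x\Gamma=O_P(\sqrt s),\qquad \Gamma=\sum N_{t+1}(\zeta_t-\bar\zeta)\zeta_{t+1}. \tag{7}
$$

The variables $\zeta_{t+1}-\theta D_t$ are martingale differences with conditional variance $O(1/N_{t+1})$. Given all labels, the variables $\zeta_t-D_t$ are independent and centered, with variance $O(1/N_t)$. Bounding the cross terms by their second moments gives

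$$
\Gamma=\theta Z+O_P(\sqrt s),\qquad Z=\sum N_{t+1}(D_t-\bar D)^2.
$$

Moreover,

$$
4Z\ge\sum_{t=1}^{T-1}N_t(D_t-D_{t-1})^2
=(1-\theta)^2\sum_{t=1}^{T-1}N_tD_{t-1}^2+\sum_{t=1}^{T-1}N_t\xi_t^2+O_P(\sqrt s). \tag{8}
$$

We claim that $Z/s$ is bounded away from zero in probability. Let $M_t=\theta^{-t}D_t$, a martingale, and note that $N_{t+1}D_t^2\ge(\theta^2R)^tM_t^2$.

**Case $\theta^2R<1$.** The terms $N_t\xi_t^2$ have conditional mean at least $b/2$ and bounded conditional variance. The second sum on the right of (8) is therefore at least $bT/2-O_P(\sqrt T)$.

**Case $\theta^2R=1$.** The increments of $M_t$ have bounded fourth moments, and their conditional variances converge in mean to $\bar\pi(1-\bar\pi)$. By the martingale central limit theorem, $T^{-3/2}\sum_{t\le T-2}M_t$ has a nondegenerate normal limit. The claim follows from $\sum_{t\le T-2}M_t^2\ge T^{-1}(\sum_{t\le T-2}M_t)^2$.

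**Case $\theta^2R>1$.** Here $M_t\to M_\infty$ almost surely and in $L^4$. Given generations up to $t$, the remainder $M_\infty-M_t$ has mean zero, variance of order $(\theta^2R)^{-t}$ and fourth moment $O((\theta^2R)^{-2t})$. Writing $\mathbb P_t$ and $\mathbb E_t$ for this conditioning,

$$
\mathbb P_t(M_\infty\ne0)\ge\frac{(\mathbb E_tM_\infty^2)^2}{\mathbb E_tM_\infty^4}\ge c>0.
$$

Lévy's zero–one law gives $M_\infty\ne0$ almost surely. The last term of the first sum on the right of (8) then proves the claim.

By (7), $x=O_P(s^{-1/2})$. Summing (5), and using (6) and $|\zeta_t|\le1/\rho$, gives $y=O_P(s^{-1/2})$. Hence $d_1=y+x(1-\bar\pi)=O_P(s^{-1/2})$ uniformly over $\mathcal C$. The smallest interval containing the first coordinates of $\mathcal C$ is honest and has the required length. $\square$
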